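\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Large Deviations and Exact Bahadur Efficiency of Tests Based on the Too--Lin Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the uniformity tests generated by the Too--Lin characterization, for all values of its two parameters. The null tail probability of each statistic is found up to a factor $1+o(1)$, by one formula that covers moderate and large deviations. The underlying non-convex entropy minimization problem is solved at every level. This gives the exact Bahadur slope at every non-degenerate fixed alternative, and all alternatives at which the efficiency equals one. The local slope obtained by Milo\v sevi\'c is the first term of the expansion at the null hypothesis. As applications, the tests are compared with the Neyman--Pearson test and the accuracy of the limiting distribution is examined.
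\end{abstract}

{\small keywords: testing uniformity, order statistics, Bahadur efficiency, degenerate $U$-statistics, sharp large deviations.

MSC(2020): 60F10, 62G10, 62G20, 62G30}

\section{Introduction}

Every simple continuous goodness-of-fit problem on the line is, after a transformation, a problem of testing uniformity. Characterizations of the uniform law supply many tests for it, see e.g.\ \cite{HS}, \cite{ELV} and the survey \cite{Nsurvey}. Too and Lin \cite{TL} gave a family of characterizations by moments of order statistics, indexed by $1\le k\le m$. Milo\v sevi\'c \cite{Mil} built degenerate $U$-statistics from those with $k=1$. The main result of that paper, \cite[Th.~3.1]{Mil}, gives the leading term of their Bahadur slope as a smooth parametric alternative tends to the null hypothesis.

That result rests on the theorem of Nikitin and Ponikarov \cite{NP}, which remains the standard tool for such statistics (see e.g.\ \cite{BG}). It describes the logarithm of the tail probability, at sufficiently small levels. At other levels, general theory \cite{GOR} leads to an infimum of the Kullback--Leibler information over a non-convex set. For statistics of Cram\'er--von Mises and Anderson--Darling type, such infima were studied in \cite{Mog}, \cite{GS} and \cite[Ch.~2]{Nbook}.

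To go beyond logarithmic accuracy by Laplace's method \cite{Bolt}, one has to find all minimizers and show that they are non-degenerate. The closest result of this precision that we know is due to Fatalov \cite{Fat}. It concerns the unweighted $\omega^2$ statistic for symmetry, at fixed levels. For relative errors in moderate deviation zones see \cite{IKL}.

In this paper we treat the Too--Lin statistic $T_n=T_n^{(k,m)}$ for every fixed pair $(k,m)$. Let $s_*^2$ be its largest possible value. Our main result, Theorem \ref{main}, states that under the null hypothesis
\[
P_0(|T_n|\ge s^2)\sim\frac{A(s)}{s\sqrt{2\pi n}}\big(1+e^{-2\kappa ns^3/3}\big)e^{-nJ(s)}
\]
whenever $ns^2\to\infty$ and $s$ stays away from $s_*$. The analytic functions $J,A$ and the constant $\kappa$ are given explicitly through the unique solution of a second order boundary problem. The theorem also gives the exact slope at fixed alternatives, which need not have densities, and lists all Bahadur optimal alternatives. For $m=1$ the statistic differs from the Cram\'er--von Mises statistic by $O(1/n)$, so in that case the logarithmic rate is the classical one.

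Section \ref{sec:char} introduces the statistics and the boundary problem. In Section \ref{sec:bah} we solve the extremal problem and prove the main theorem. Section \ref{sec:app} contains the applications, including the recovery of \cite[Th.~3.1]{Mil}.

\section{Characterization and Test Statistics}\label{sec:char}

Let $X_{(k),m}$ be the $k$th order statistic of $m$ independent observations with d.f.\ $G$. We start from the following result of \cite{TL}.

\begin{theorem}
Suppose that $EX_{(k),m}^2<\infty$. The quantity
\[
b(G)=EX^2_{(k),m}-\frac{2k}{m+1}EX_{(k+1),m+1}+\frac{k(k+1)}{(m+1)(m+2)}
\]
vanishes exactly when $G$ is uniform on $(0,1)$.
\end{theorem}

All distributions below are on $[0,1]$, and $P_0$ refers to a uniform sample. Let $T_n=T_n^{(k,m)}$, $n>m$, be the $U$-statistic obtained by replacing the two expectations by averages over all subsamples of sizes $m$ and $m+1$. The test rejects for large $|T_n|$. The statistics of \cite{Mil} are $T_n^{(1,m)}$.

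Integrals without limits are over $[0,1]$. Put
\[
w(u)=m\binom{m-1}{k-1}u^{k-1}(1-u)^{m-k},\qquad \ip{f}{g}=\int wfg,\qquad \|f\|^2=\ip ff .
\]
The density $w$ is log-concave. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unweighted, and $u$ also denotes the identity function. If $Q_G$ is the quantile function of $G$, then the two expectations above equal $\int wQ_G^2$ and $\frac{m+1}{k}\int uwQ_G$. This gives the identity behind the characterization,
\begin{equation}\label{b}
b(G)=\|Q_G-u\|^2 .
\end{equation}
Let $F_n$ and $Q_n$ be the empirical d.f.\ and quantile function. Then $b(F_n)$ is the $V$-statistic with the same bounded kernel as $T_n$. Hence, uniformly over samples,
\begin{equation}\label{UV}
T_n=\|Q_n-u\|^2+O(1/n).
\end{equation}

We also need an exact formula. Put
\[
a_i=\binom{i-1}{k-1}\binom{n-i}{m-k}\Big/\binom nm,\qquad c_i=\frac{i-k}{n-m}.
\]
The order statistic $X_{(i)}=X_{(i),n}$ has rank $k$ in a fraction $a_i$ of the subsamples of size $m$. It has rank $k+1$ in a fraction $\frac{m+1}ka_ic_i$ of those of size $m+1$. Moreover, $(a_i)$ is the law of $k+\mathrm{Bin}(n-m,U)$, where $U$ has density $w$, and this determines $\sum a_ic_i^2$. Completing the square, we get
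\begin{equation}\label{exact}
T_n=\sum_{i=1}^na_i(X_{(i)}-c_i)^2-\gamma_n,\qquad \gamma_n=\frac1{n-m}\int wu(1-u).
\end{equation}
By \eqref{exact}, the reflection $X\mapsto1-X$ turns $T_n^{(k,m)}$ into $T_n^{(m+1-k,m)}$. So \emph{we assume from now on, without loss of generality, that $2k\le m+1$}. We call $2k=m+1$ the symmetric case. In all other cases $w(u)>w(1-u)$ on $(0,1/2)$. Put
\[
s_*^2=\int w(1-u)^2=\frac{(m-k+1)(m-k+2)}{(m+1)(m+2)}.
\]
We regard $dQ_G$ as a probability measure on $[0,1]$, allowing atoms at the endpoints. Then $Q_G=\int \mathbf 1_{[c,1]}\,dQ_G(c)$ a.e. The function $c\mapsto\|\mathbf 1_{[c,1]}-u\|^2$ has derivative $(2c-1)w(c)$, equals $s_*^2$ at $0$, and is at most $s_*^2$ at $1$. By convexity of the squared norm,
\begin{equation}\label{range}
0<b(G)<s_*^2\quad\text{if $G$ is neither uniform nor a point mass.}
\end{equation}

\subsection{A boundary problem}

For real $s$ we look for $\lambda>0$ and $f\in C^2[0,1]$ such that
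\begin{equation}\label{BP}
\begin{gathered}
f''+\lambda wf\,(1+sf')^2=0,\qquad f(0)=f(1)=0,\qquad\|f\|=1,\\
f>0\ \text{on }(0,1),\qquad 1+sf'>0\ \text{on }[0,1].
\end{gathered}
\end{equation}
For $s=0$ this is a Sturm--Liouville problem. Its only solution is the principal eigenpair $(f_0,\lambda_0)$, and $\lambda_0$ is a simple eigenvalue. For any solution of \eqref{BP} write
\[
y=sf,\qquad Q=u+y,\qquad q=Q',\qquad p=1/q,\qquad H=p-1-\ln p .
\]
The function $f$ is smooth, $f''<0$ on $(0,1)$, and
\begin{equation}\label{ids}
(pf')'=p^2f''=-\lambda wf,\qquad p'=\lambda wy,\qquad H'=-\lambda wyy'.
\end{equation}
Define the quadratic form $\mathcal D(z)=\int p^2z'^2-\lambda\|z\|^2$.

\begin{lemma}\label{gap}
Let $(f,\lambda)$ solve \eqref{BP}. Then $\mathcal D(z)>0$ for every non-zero $z\in H^1_0(0,1)$ with $\ip zf=0$.
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality \cite[Th.~4.1]{BL} states that $\mathrm{Var}\,g\le E(g'^2/V'')$ under a density $e^{-V}$ with $V''>0$ on an interval. For $e^{-V}=wf^2$ we have $V''\ge2(f'^2+f|f''|)/f^2>0$, and $g=z/f$ has mean zero. Using also the Cauchy--Schwarz inequality and \eqref{ids},
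\[
\|z\|^2\le\frac12\int w\frac{(z'f-zf')^2}{f'^2+f|f''|}
\le\frac12\int w\Big(z^2+\frac{fz'^2}{|f''|}\Big)=\frac12\|z\|^2+\frac1{2\lambda}\int p^2z'^2 .
\]
Thus $\mathcal D(z)\ge0$. Equality in the second step requires $z'f'=zf''$ a.e. In that case $z/f'$ is constant on each side of the only zero of $f'$, and $z(0)=z(1)=0$ gives $z=0$.
\end{proof}

The next proof adapts the transport method for isoperimetric and Sobolev inequalities, see \cite{Kno}, \cite{CNV}.

\begin{lemma}\label{unique}
For each $s$, problem \eqref{BP} has at most one solution $(f_s,\lambda_s)$. The set $\mathcal S$ of those $s$ for which it has one is open, and the solution is real-analytic in $s\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $f,\tilde f$ be solutions for the same $s\ne0$, and put $K=-\int\ln q$, $\tilde K=-\int\ln\tilde q$. Let $\tau$ be the increasing homeomorphism of $[0,1]$ that carries the density $wf^2$ to $w\tilde f^2$. It is absolutely continuous, and smooth on $(0,1)$. With $\rho=\tilde f(\tau)/f$ we have $w(\tau)\rho^2\tau'=w$. Concavity of $\ln w$ and of $\ln$ gives
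\begin{equation}\label{bracket}
\frac{w'}w(\tau-u)+(\tau'-1)+2(\rho-1)\ge\ln\frac{w(\tau)\tau'\rho^2}{w}=0,
\end{equation}
with equality only if $\tau'=\rho=1$.

The inequality $-\ln x\ge1-x$ at $x=p\,\tilde q(\tau)$ reads $-\ln\tilde q(\tau)\ge-H-p\,\tilde y'(\tau)$. Multiply it by $\tau'$, integrate, and subtract $K=-\int(H+py')$. Integration by parts and \eqref{ids} give
\begin{align*}
\tilde K-K&\ge\int H'(\tau-u)+\int p'\,(\tilde y(\tau)-y)\\
&=\frac\lambda2\int wy^2\Big[\frac{w'}w(\tau-u)+(\tau'-1)+2(\rho-1)\Big]\ge0 .
\end{align*}
Exchanging the two solutions shows that $\tilde K=K$. So \eqref{bracket} is an equality, whence $\tilde f=f$ and $\tilde\lambda=\lambda$.

Now solve the differential equation with $f(0)=0$, $f'(0)=\alpha$. Near a solution of \eqref{BP}, the map $(\alpha,\lambda,s)\mapsto(f(1),\|f\|^2)$ is analytic. Let $(\dot\alpha,\dot\lambda)$ lie in the kernel of its derivative in $(\alpha,\lambda)$. The corresponding variation $z$ of $f$ satisfies
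\[
(p^2z')'+\lambda wz=-\dot\lambda wf,\qquad z(0)=z(1)=0,\qquad\ip zf=0 .
\]
Hence $\mathcal D(z)=0$. By Lemma \ref{gap}, $z=0$, and so $\dot\alpha=\dot\lambda=0$. The analytic implicit function theorem applies. The inequalities in \eqref{BP} persist under small perturbations, since $f'(0)>0>f'(1)$.
\end{proof}

The following elementary lemma will decide between the two signs of $s$.

\begin{lemma}\label{comp}
Let $v\in C^2[0,1]$, $v(0)=v(1)=0$, $v''<0$ on $(0,1)$, and $\bar v(u)=v(1-u)$. Let $(x_1,x_2)$ be a component of $\{u\in(0,1/2):v>\bar v\}$. Then $|v'|,|\bar v'|\le v'(0)$ on this interval, and
\[
\int_{x_1}^{x_2}\psi(v')>\int_{x_1}^{x_2}\psi(\bar v')
\]
for every odd $\psi\in C^2[-v'(0),v'(0)]$ with $\psi''(x)>0$ for $x>0$.
\end{lemma}

\begin{proof}
By concavity, $v'+\bar v'\ge0$ on $[0,1/2]$. Since $v=\bar v$ at $x_1$ and $x_2$, we have $\bar v'(x_1)\le v'(x_1)$ and $\bar v'(x_2)\ge v'(x_2)$. In particular $\bar v'(x_2)\ge0$. Therefore $0<\bar v'\le v'(0)$ and $-\bar v'\le v'\le v'(0)$ on $(x_1,x_2)$.

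The derivative $\psi'(x)$ is even and increases with $|x|$. So $\psi(x')-\psi(x)\ge\psi'(x)(x'-x)$ whenever $x\ge0$ and $x'\ge-x$. Hence
\[
\int_{x_1}^{x_2}\big(\psi(v')-\psi(\bar v')\big)\ge\int_{x_1}^{x_2}\psi'(\bar v')(v-\bar v)'
=-\int_{x_1}^{x_2}\psi''(\bar v')\,\bar v''\,(v-\bar v)>0 .
\]
\end{proof}

For $s\in\mathcal S$, let $G_s$ be the distribution with quantile function $u+sf_s$, and put
\begin{equation}\label{J}
J(s)=-\int\ln(1+sf_s'),\qquad\kappa=\int f_0'^{\,3}.
\end{equation}
By \eqref{ids}, $J'(s)=\int p'\,\partial_sy=\lambda_s\ip y{\partial_sy}=\lambda_ss$. By Rayleigh's principle $\int f_s'^2$ is minimal at $s=0$, so it equals $\lambda_0+O(s^2)$. Expanding the logarithm, we obtain
\begin{equation}\label{Jexp}
J(s)=\frac{\lambda_0}2s^2-\frac\kappa3s^3+O(s^4),\qquad s\to0 .
\end{equation}

In the symmetric case $f_{-s}(u)=f_s(1-u)$, so $J$ is even and $\kappa=0$. \emph{In all other cases $\kappa>0$.} Indeed, the Wronskian $f_0'\bar f_0-f_0\bar f_0'$ vanishes at $0$ and has derivative $\lambda_0(\bar w-w)f_0\bar f_0<0$ on $(0,1/2)$. So $f_0/\bar f_0$ decreases strictly to $1$ on that interval, and Lemma \ref{comp} applies with $v=f_0$ and $\psi(x)=x^3$.

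\subsection{A determinant}

For $s\in\mathcal S$, let $\eta$ and $\zeta$ solve the linear initial value problems
\begin{equation}\label{IVP}
\begin{aligned}
(p^2\eta')'+\lambda w\eta&=0,&\eta(0)&=0,\quad (p^2\eta')(0)=1,\\
(p^2\zeta')'+\lambda w\zeta&=wf,&\zeta(0)&=\zeta'(0)=0 .
\end{aligned}
\end{equation}
Define
\begin{equation}\label{A}
\begin{gathered}
\Delta(s)=\zeta(1)\ip f\eta-\eta(1)\ip f\zeta,\qquad\beta(s)=\int wu(1-u)(q^2+yy''),\\
A(s)=\frac{\exp\{-J(s)-\lambda_s\beta(s)/2\}}{\lambda_s\sqrt{\Delta(s)}} .
\end{gathered}
\end{equation}
Let $B:L^2(w)\to L^2$ be the Hilbert--Schmidt operator $B\phi(u)=q(u)\int_u^1w\phi$. Its adjoint is $B^*h(u)=\int_0^uqh$. Let $\Pi$ and $\Pi_q$ be the orthogonal projections of $L^2$ onto $\{1,f'\}^\perp$ and $\{q\}^\perp$. Put
\[
\Gamma_s=B^*\Pi B,\qquad R_s=B^*\Pi_qB .
\]
Differentiation shows that $z=R_s\phi$ solves $-(p^2z')'=w\phi$, $z(0)=z(1)=0$.

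\begin{lemma}\label{det}
All eigenvalues of $\Gamma_s$ are smaller than $1/\lambda_s$, and
\[
\|f_s'\|_2^2\,\det(I-\lambda_s\Gamma_s)=\lambda_s^2\,\Delta(s).
\]
In particular, $A$ is positive and real-analytic on $\mathcal S$.
\end{lemma}

\begin{proof}
We drop the index $s$. By \eqref{ids}, $\lambda Bf=f'-p(1)f'(1)q$. So $q$ and $Bf$ span the same plane as the orthogonal pair $1,f'$. Comparing Gram determinants and projections gives
\begin{equation}\label{gram}
\|q\|_2^2\ip{Rf}f=\frac{\|f'\|_2^2}{\lambda^2},\qquad\Gamma=R-\frac{Rf\otimes Rf}{\ip{Rf}f}.
\end{equation}

Let $\Gamma\phi=\nu\phi$ with $\nu>0$ and $\|\phi\|=1$. Put $h=\Pi B\phi$ and $z=B^*h=\nu\phi$. Since $h$ is orthogonal to $q$ and $Bf$, we have $z\in H_0^1$ and $\ip zf=0$. Lemma \ref{gap} gives $0<\mathcal D(z)=\|h\|_2^2-\lambda\nu^2=\nu-\lambda\nu^2$, which is the first claim.

Let $\eta_\nu,\zeta_\nu$ solve \eqref{IVP} with a complex number $\nu$ in place of $\lambda$. We use the Gelfand--Yaglom formula \cite{GY}, $\det(I-\nu R)=\eta_\nu(1)/\|q\|_2^2$. (Both sides are entire functions of order less than one, with the same simple zeros and the value $1$ at $\nu=0$.) If $\eta_\nu(1)\ne0$, then
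\[
(I-\nu R)^{-1}Rf=\eta_\nu\zeta_\nu(1)/\eta_\nu(1)-\zeta_\nu .
\]
The formula for a rank one perturbation now gives
\[
\det(I-\nu\Gamma)=\det(I-\nu R)\frac{\ip{(I-\nu R)^{-1}Rf}f}{\ip{Rf}f}
=\frac{\zeta_\nu(1)\ip f{\eta_\nu}-\eta_\nu(1)\ip f{\zeta_\nu}}{\|q\|_2^2\ip{Rf}f}.
\]
By continuity the outer terms agree for all $\nu$. Take $\nu=\lambda$ and use \eqref{gram}.
\end{proof}

\section{Exact Bahadur Efficiency}\label{sec:bah}

We recall the notions that we need from \cite{Bah} and \cite{Nbook}. The attained level $L_n$ is the function $t\mapsto P_0(|T_n|\ge t)$ evaluated at the observed $|T_n|$. The exact slope $c_T(G)$ is the almost sure limit of $-\frac2n\ln L_n$ under $G$. It never exceeds $2K(G)$, where $K(G)=\int g\ln g$ if $G$ has a density $g$, and $K(G)=\infty$ otherwise. The efficiency is $c_T(G)/(2K(G))$, and the test is Bahadur optimal at $G$ if this ratio equals one.

The distributions on $[0,1]$ form a compact space under weak convergence. This topology is given by the metric $\|Q_G-Q_{\tilde G}\|$, and $K$ is lower semicontinuous in it. If $G$ has a density, differentiating $G(Q_G(u))=u$ gives $g(Q_G)Q_G'=1$ a.e. Hence
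\begin{equation}\label{K}
K(G)=-\int\ln Q_G' .
\end{equation}
In particular $K(G_s)=J(s)$, while $b(G_s)=s^2$ by \eqref{b}.

\subsection{The extremal problem}

\begin{theorem}\label{extremal}
Let $0<s<s_*$. Then $s\in\mathcal S$ and
\[
\min\{K(G):b(G)\ge s^2\}=J(s).
\]
The only minimizer is $G_s$, except in the symmetric case, where the minimizers are $G_s$ and $G_{-s}$.
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} The constraint set is compact, and it contains the uniform law on $[1-\varepsilon,1]$ for small $\varepsilon$. So the minimum is attained, finite and positive. Let $G$ be any minimizer, $Q=Q_G$ and $y=Q-u$. For $0<\theta<1$, the law with quantile function $u+\theta y$ has a density, and by \eqref{K} its information is at most $\theta K(G)$. Therefore every minimizer has $\|y\|=s$.

\emph{Step 2: the Euler--Lagrange equation.} The function $M(u)=\int_u^1wy$ is Lipschitz and not constant. We have $\int M\,dQ=\ip yQ=s^2+\int M$. Since $Q'>0$ a.e.,
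\[
\int M<\int M\,dQ<\max M .
\]
For $t>\max M$ put $q_t=\ell(t)/(t-M)$, with $\ell(t)$ chosen so that $\int q_t=1$. The continuous function $\int Mq_t=t-\ell(t)$ tends to $\int M$ as $t\to\infty$. It tends to $\max M$ as $t\downarrow\max M$, because $\int(\max M-M)^{-1}=\infty$. So we can fix $t$ with $\int Mq_t=\int M\,dQ$.

Let $\tilde G$ have quantile function $\tilde Q(u)=\int_0^uq_t$. Then $\ip y{\tilde Q-u}=s^2$, so $b(\tilde G)\ge s^2$ by the Cauchy--Schwarz inequality. Also $\int Q'/q_t\le\int q_t^{-1}dQ=1$. Hence
\[
0\ge K(G)-K(\tilde G)=-\int\ln\frac{Q'}{q_t}\ge\int\Big(1-\frac{Q'}{q_t}\Big)\ge0 .
\]
It follows that $Q'=q_t$ a.e., and then $Q=\tilde Q$ because $\int q_t=1$. Thus $y(0)=y(1)=0$, and $p=1/Q'$ is positive and satisfies $p'=\lambda wy$ with $\lambda=1/\ell(t)>0$. Equivalently,
\begin{equation}\label{EL}
p^2y''+\lambda wy=0 .
\end{equation}
In particular $y$ is smooth and its zeros are simple. Define $H$ and $\mathcal D$ from $p$ and $\lambda$ as before. Again $H'=-\lambda wyy'$.

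\emph{Step 3: $y$ does not change sign.} Let $z$ be Lipschitz, with $z(0)=z(1)=0$ and $\ip zy=0$. For small $\varepsilon$, the function $u+s(y+\varepsilon z)/\|y+\varepsilon z\|$ is an admissible quantile function. By \eqref{K} and $p'=\lambda wy$, its information is $K(G)+\frac12\varepsilon^2\mathcal D(z)+O(\varepsilon^3)$. So $\mathcal D(z)\ge0$ for all such $z$.

Suppose that $y(c)=0$ for some $c\in(0,1)$. Let $x_1<c<x_2$ be the nearest zeros of $y'$. They lie in $(0,1)$ by Rolle's theorem. In the spirit of \cite{CGS}, we test with the truncated derivative $z=y'\mathbf 1_{[x_1,x_2]}$. Since $p(x_1)=p(x_2)=1$, we have $\lambda\ip zy=H(x_1)-H(x_2)=0$. By \eqref{EL},
\[
\mathcal D(z)=-\lambda\int_{x_1}^{x_2}w(yy')'=\lambda\int_{x_1}^{x_2}\Big(\frac{w'}w(u)-\frac{w'}w(c)\Big)wyy'\,du\le0,
\]
because $w'/w$ is non-increasing and $yy'$ has the sign of $u-c$. So $z$ minimizes $\mathcal D$ under the linear constraint. Consequently $(p^2z')'+\lambda wz$ is a multiple of $wy$ in the sense of distributions, and $z'$ is continuous. But $z'$ jumps at $x_1$ by $y''(x_1)\ne0$. This contradiction shows that $y/s$ solves \eqref{BP} with parameter $s$, or $-y/s$ solves it with parameter $-s$. In the symmetric case, reflection and Lemma \ref{unique} finish the proof.

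\emph{Step 4: the sign when $2k<m+1$.} Suppose that $y=-v$ with $v>0$ on $(0,1)$. Then $v''<0$ there and $v'(0)<1$. We use a polarization (cf.\ \cite{BS}). For $u\le1/2$ put
\[
\tilde y(u)=\max(v,\bar v)(u),\qquad\tilde y(1-u)=\min(v,\bar v)(u).
\]
Since $w(u)>w(1-u)$ on $(0,1/2)$, we have $\|\tilde y\|\ge s$, with strict inequality if $\bar v>v$ somewhere on $(0,1/2)$.

The slopes of $Q$ at $u$ and $1-u$ are $1-v'(u)$ and $1+\bar v'(u)$. Almost everywhere on $\{\bar v\ge v\}$, the function $u+\tilde y$ has the same two slopes in the opposite order. On $\{v>\bar v\}$ its slopes are $1+v'(u)$ and $1-\bar v'(u)$, and both are at least $1-v'(0)>0$ by Lemma \ref{comp}. So $u+\tilde y$ is the quantile function of a law $\tilde G$ with a density. With $\psi(x)=\ln\frac{1+x}{1-x}$,
\[
K(\tilde G)-K(G)=\int_{\{u<1/2:\ v>\bar v\}}\big(\psi(\bar v')-\psi(v')\big).
\]
By Lemma \ref{comp} this is negative unless the domain of integration is empty. Hence that domain is empty and $\tilde G$ is a minimizer. Step 1 gives $\|\tilde y\|=s$, so $\tilde y=v=\bar v$. By Step 2, both $v$ and $-v$ satisfy an equation of the form \eqref{EL}. This gives $\tilde\lambda(1+v')^2=\lambda(1-v')^2$, so $v'$ is constant, which is impossible. Therefore $y>0$, and $G=G_s$ by Lemma \ref{unique}.
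\end{proof}

\subsection{Samples close to $G_s$}

In this subsection $s=s_n\to\sigma\in\mathcal S$, and $f,y,Q,q,\lambda,B,\Pi$ correspond to $s_n$. The index $n$ is large and may run through a subsequence. The constants $C$ do not depend on $n$.

We apply the change of measure of Bahadur and Ranga Rao \cite{BR} to the spacings. Let $N=n+1$ and $u_j=j/N$. Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, and put $\xi(u)=\xi_{\lceil Nu\rceil}$. Define
\begin{gather*}
W_n(h)=\sqrt N\int h(\xi-1),\qquad Y_n=\big(W_n(1),W_n(f')\big),\\
\hat Q(u)=\int_0^uq\xi,\qquad Z_n=\sqrt N(\hat Q-Q).
\end{gather*}
Then $\ip{Z_n}\phi=W_n(B\phi)$, and the covariance matrix of $Y_n$ tends to $\mathrm{diag}(1,\|f_\sigma'\|_2^2)$. For $\mathbf v\in\mathbb R^2$, let $\mu_{\mathbf v}$ be the conditional law of $(\xi_j)$ given $Y_n=\mathbf v$, multiplied by the density of $Y_n$ at $\mathbf v$. We take the version obtained by integrating the density of $(\xi_j)$ over the affine subspace $\{Y_n=\mathbf v\}$.

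We use three known facts about log-concave densities on $\mathbb R^d$.
\begin{itemize}
\item[(L1)] Their marginals are log-concave \cite{Pre}.
\item[(L2)] Such a density is bounded by $C_d(\det\Sigma)^{-1/2}$, where $\Sigma$ is its covariance matrix \cite[Th.~5.14]{LV}.
\item[(L3)] If their laws converge weakly to a non-degenerate normal law, then the densities converge uniformly \cite[Prop.~2]{CS}.
\end{itemize}

\begin{lemma}\label{cond}
(a) Let $\mathbf v_n\to0$. The total mass of $\mu_{\mathbf v_n}$ tends to $(2\pi\|f'_\sigma\|_2)^{-1}$. Given $Y_n=\mathbf v_n$, the variable $\|Z_n\|^2$ converges in law to the squared norm $\chi$ of a centred Gaussian element of $L^2(w)$ with covariance $\Gamma_\sigma$.

(b) Let $\mathcal C$ be a closed set of unit vectors of $L^2(w)$, and let $\Lambda>0$ satisfy $\Lambda\sup_{\phi\in\mathcal C}\ip{\Gamma_\sigma\phi}\phi<1$. There are $C,\delta_0>0$ such that
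\[
\mu_{\mathbf v}\big(\|Z_n\|\ge r,\ Z_n/\|Z_n\|\in\mathcal C\big)\le Ce^{-\Lambda r^2/2}
\]
for $1\le r\le\delta_0\sqrt N$ and $|\mathbf v|\le\delta_0r$.

(c) If $s_n\equiv0$, then (b) also holds with $W_n(1)$ in place of $Y_n$ and $R_0$ in place of $\Gamma_0$.
\end{lemma}

\begin{proof}
Let $\|h\|_\infty\le\varepsilon\sqrt N$ with $\varepsilon\le1/2$. Then $W_n(h)=\sum\theta_j(\xi_j-1)$, where $|\theta_j|\le\varepsilon$ and $\sum\theta_j^2\le\|h\|_2^2$. After tilting by $e^{W_n(h)}$, the $\xi_j$ are independent exponential variables with means in $[2/3,2]$. By (L1) and (L2), the tilted density of $Y_n$ is bounded by a constant. Since $-\theta-\ln(1-\theta)\le\theta^2/(2-2|\theta|)$, we get, for all $\mathbf v$,
\begin{equation}\label{mgf}
\int e^{W_n(h)}d\mu_{\mathbf v}\le C\,Ee^{W_n(h)}\le C\exp\frac{\|h\|_2^2}{2(1-\varepsilon)} .
\end{equation}
The functions $\phi_l(u)=\sqrt2\sin(l\pi\int_0^uw)$, $l\ge1$, form an orthonormal basis of $L^2(w)$, and $\|B\phi_l\|_\infty\le C/l$.

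(a) Fix $d$. By Lindeberg's theorem, $(Y_n,\ip{Z_n}{\phi_1},\dots,\ip{Z_n}{\phi_d})$ is asymptotically normal. The limiting covariance is the Gram matrix of $1,f',B\phi_1,\dots,B\phi_d$ at $s=\sigma$. The claim about the mass follows from (L1) and (L3).

Add independent standard normal variables to the last $d$ coordinates. The joint density is log-concave and the limit is now non-degenerate, so the densities converge uniformly. By Scheff\'e's lemma, the conditional laws given $Y_n=\mathbf v_n$ converge. Dividing characteristic functions removes the added variables. So, conditionally, $(\ip{Z_n}{\phi_l})_{l\le d}$ tends to the centred normal law with covariances $\ip{\Gamma_\sigma\phi_l}{\phi_j}$. Finally, \eqref{mgf} with $h=\pm lB\phi_l$ gives
\[
\int\sum_{l>d}\ip{Z_n}{\phi_l}^2d\mu_{\mathbf v_n}\le C/d,
\]
and we let $d\to\infty$.

(b) For small $\delta_0$, inequality \eqref{mgf} with $h=\pm lrB\phi_l$ gives
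\[
\mu_{\mathbf v}\big(|\ip{Z_n}{\phi_l}|>rl^{-3/4}\big)\le Ce^{-r^2(l^{1/4}-C)}.
\]
For a large fixed $d$, the union of these events over $l>d$ has measure at most $Ce^{-\Lambda r^2}$. Outside this union, $\|Z_n\|\ge r$ places $Z_n/\|Z_n\|$ in the compact set
\[
\{\phi:\|\phi\|=1,\ |\ip\phi{\phi_l}|\le l^{-3/4}\text{ for }l>d\}.
\]
Cover its intersection with $\mathcal C$ by finitely many $\varepsilon$-balls with centres in $\mathcal C$. It remains to bound $\mu_{\mathbf v}(\ip{Z_n}\phi\ge(1-\varepsilon)r)$ for each centre $\phi$.

Let $\Lambda'>\Lambda$ also satisfy the hypothesis of (b), and put $h=\Pi B\phi$. Then $\|h\|_\infty\le C$, and $\|h\|_2^2\le1/\Lambda'$ for large $n$. Also $|\ip{Z_n}\phi-W_n(h)|\le C|\mathbf v|\le\varepsilon r$ if $\delta_0$ is small. Applying \eqref{mgf} to $\Lambda'rh$, we bound the measure by
\[
C\exp\Big\{-\Lambda'r^2\Big(1-2\varepsilon-\frac1{2(1-\varepsilon)}\Big)\Big\}.
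\]
This proves (b), if we choose first $\Lambda'$, then $\varepsilon$, and then $\delta_0$.

(c) Here $q=1$. The proof of (b) applies word for word with $\Pi_q$ in place of $\Pi$.
\end{proof}

\begin{lemma}\label{local}
Suppose also that $r_n=|s|\sqrt N\to\infty$. For every sufficiently small $\delta>0$, the event $\mathcal E_n(s)=\{T_n\ge s^2,\ \|Q_n-u-sf_s\|\le\delta|s|\}$ satisfies
\[
P_0(\mathcal E_n(s))\sim\frac{A(s)}{|s|\sqrt{2\pi n}}\,e^{-nJ(s)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: change of measure.} Let $q_j$ be the mean of $q$ over $[u_{j-1},u_j]$, and let $S=\sum(\xi_j-1)$. The vector $(\hat Q(u_j))_{j\le N}$ has density $N^Ne^{-N-S}/\prod q_j$. On $\{\hat Q(1)=1\}$ we read $X_{(i)}=\hat Q(u_i)$, $i\le n$, as an ordered sample. Under $P_0$ the ordered sample has density $n!$.

We have $\hat Q(1)=1+(W_n(1)+sW_n(f'))/\sqrt N$ and $S=\sqrt NW_n(1)$. So the map $Y_n\mapsto(\hat Q(1),S)$ has Jacobian $|s|$, and it sends $\mathbf v(x)=(x/\sqrt N,-x/(s\sqrt N))$ to $(1,x)$. Therefore
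\begin{equation}\label{change}
P_0(\mathcal E_n(s))=\frac{n!\,e^N\prod q_j}{N^N|s|}\int_{-\infty}^\infty e^x\mu_{\mathbf v(x)}(\mathcal E_n(s))\,dx .
\end{equation}
Stirling's formula gives $n!\,e^N/N^N\sim\sqrt{2\pi/n}$. On each cell, $\ln q_j$ differs from the mean of $\ln q$ by $O(N^{-2})$. Hence $\prod q_j\sim e^{-(n+1)J(s)}$.

\emph{Step 2: expansion of the statistic.} We work on $\{\hat Q(1)=1\}$. On the $j$th cell, both $Q_n$ and $\hat Q$ lie between $\hat Q(u_{j-1})$ and $\hat Q(u_j)$ almost everywhere. Thus
\begin{equation}\label{interp}
\|\sqrt N(Q_n-Q)-Z_n\|\le C .
\end{equation}
The function $D=\hat Q-Q$ vanishes at $0$ and $1$, is bounded by $1$, and has total variation at most $2$. Uniformly in $i$,
\begin{gather*}
Na_i=w(u_i)+O(1/N),\qquad c_i=u_i+O(1/N),\\
N(q_{i+1}^{-1}-q_i^{-1})=\lambda w(u_i)y(u_i)+O(1/N),
\end{gather*}
where the last relation follows from \eqref{ids}. Since $\xi_j-1=N(D(u_j)-D(u_{j-1}))/q_j$, summation by parts gives
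\[
S=-\lambda N\sum a_i(Q(u_i)-c_i)D(u_i)+O(\|D\|_\infty).
\]
The total variation of $wD^2$ is $O(\|D\|_\infty)$, so
\[
N\sum a_iD(u_i)^2=\|Z_n\|^2+O(\|D\|_\infty).
\]

To find the constant term we use unbiasedness. If $U_{(i)}$ are uniform order statistics, then \eqref{exact} gives
\[
s^2=b(G_s)=\sum a_iE(Q(U_{(i)})-c_i)^2-\gamma_n .
\]
The variable $U_{(i)}$ has mean $u_i$, variance $u_i(1-u_i)/(N+1)$ and third absolute central moment $O(N^{-3/2})$. By Taylor's formula,
\[
N\Big(\sum a_i(Q(u_i)-c_i)^2-\gamma_n-s^2\Big)=-\beta(s)+O(N^{-1/2}).
\]
Inserting $X_{(i)}=Q(u_i)+D(u_i)$ in \eqref{exact}, we obtain
\begin{equation}\label{expansion}
N(T_n-s^2)=-\frac2\lambda S+\|Z_n\|^2-\beta(s)+O(\|D\|_\infty+N^{-1/2}).
\end{equation}

\emph{Step 3: the limit of the integrand.} Fix $x$. Then $\mathbf v(x)\to0$, because $r_n\to\infty$. By Lemma \ref{cond}(a), $\|Z_n\|$ is conditionally tight. By \eqref{interp}, the second condition in $\mathcal E_n(s)$ then holds with conditional probability tending to one. Also $\|D\|\to0$ in conditional probability. This implies $\|D\|_\infty\to0$, since $\hat Q$ increases from $0$ to $1$ and $Q$ converges uniformly to a homeomorphism of $[0,1]$. By \eqref{expansion}, for almost every $x$,
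\[
\mu_{\mathbf v(x)}(\mathcal E_n(s))\to\frac{P\big(x\le\lambda_\sigma(\chi-\beta(\sigma))/2\big)}{2\pi\|f_\sigma'\|_2}.
\]

\emph{Step 4: domination.} By \eqref{mgf} with $h=0$, the integrand in \eqref{change} is at most $Ce^x$. This suffices on every half-line $x\le x_0$. For $x>x_0$ put $r^2=2x/\lambda-C_1$, with $C_1$ a large constant and $x_0$ so large that $r\ge1$. By \eqref{interp} and \eqref{expansion}, on $\mathcal E_n(s)\cap\{Y_n=\mathbf v(x)\}$ we have
\[
r\le\|Z_n\|\le2\delta r_n .
\]
Note that $|s|=\|Q-u\|\le1$. So if this set is not empty, then $r\le2\delta\sqrt N$ and $|\mathbf v(x)|\le Cr^2/r_n\le2C\delta r$, with $C$ independent of $\delta$. By Lemma \ref{det}, for small $\delta$ we may apply Lemma \ref{cond}(b) to the whole unit sphere, with some $\Lambda>\lambda_\sigma$. The integrand is then at most $Ce^{x-\Lambda x/\lambda}\le Ce^{-cx}$ for some $c>0$.

By dominated convergence and Lemma \ref{det}, the integral in \eqref{change} tends to
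\[
\frac{Ee^{\lambda_\sigma(\chi-\beta(\sigma))/2}}{2\pi\|f'_\sigma\|_2}
=\frac{e^{-\lambda_\sigma\beta(\sigma)/2}}{2\pi\|f'_\sigma\|_2\sqrt{\det(I-\lambda_\sigma\Gamma_\sigma)}}
=\frac{e^{J(\sigma)}A(\sigma)}{2\pi}.
\]
Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Statistic $T_n^{(k,m)}$}

We can now prove the main theorem. Recall that pairs with $2k>m+1$ are covered by reflecting the sample.

\begin{theorem}\label{main}
Let $1\le k\le(m+1)/2$. Let $J$, $\kappa$ and $A$ be defined by \eqref{BP}, \eqref{J} and \eqref{A}. The functions $J$ and $A$ are real-analytic on a neighbourhood of $[0,s_*)$, and the following statements hold.

(i) If $s=s_n>0$, $ns_n^2\to\infty$ and $\limsup s_n<s_*$, then
\begin{equation}\label{tail}
P_0(|T_n|\ge s^2)=\frac{A(s)}{s\sqrt{2\pi n}}\big(1+e^{-2\kappa ns^3/3}\big)e^{-nJ(s)}\,(1+o(1)).
\end{equation}
Here $\kappa=0$ if $2k=m+1$, and $\kappa>0$ otherwise.

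(ii) Let $G$ be any distribution on $[0,1]$ that is neither uniform nor a point mass, and let $b=b(G)$. Then, almost surely under $G$,
\[
L_n\sim\big(1+\mathbf 1\{2k=m+1\}\big)\frac{A(\sqrt b)}{\sqrt{2\pi nb}}\,e^{-nJ(\sqrt{T_n})}.
\]
In particular, the exact Bahadur slope is
\[
c_T(G)=2J\big(\sqrt{b}\big)=2\int_0^{\sqrt b}\lambda_s\,s\,ds .
\]

(iii) The test is Bahadur optimal at such a $G$ if and only if $G=G_s$ for some $s$ with $0<s<s_*$ (with $0<|s|<s_*$ if $2k=m+1$).
\end{theorem}

\begin{proof}
Analyticity follows from Lemmas \ref{unique} and \ref{det} and Theorem \ref{extremal}.

(i) Since $T_n\ge-\gamma_n$ and $\gamma_n=O(1/n)$, we may replace $|T_n|$ by $T_n$. Passing to subsequences, we may assume that $s_n\to\sigma\in[0,s_*)$. Fix a small $\delta<1/2$. When both $\mathcal E_n(s)$ and $\mathcal E_n(-s)$ are defined, they are disjoint, because $\|f_s+f_{-s}\|\ge1$. In the symmetric case they have equal probabilities, by reflection.

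Suppose first that $\sigma>0$. Take the event $\mathcal E_n(s)$, together with $\mathcal E_n(-s)$ in the symmetric case. By Lemma \ref{local}, its probability is given by the right side of \eqref{tail}. Let $\varepsilon>0$. On the rest of $\{T_n\ge s^2\}$, for large $n$, \eqref{UV} shows that $F_n$ lies in the closed set
\[
\mathcal F_\varepsilon=\{G:b(G)\ge\sigma^2-\varepsilon,\ \|Q_G-Q_{G^*}\|\ge\delta\sigma/2\text{ for all }G^*\},
\]
where $G^*$ runs over the minimizers in Theorem \ref{extremal} at level $\sigma$. By that theorem, compactness and lower semicontinuity, $\inf_{\mathcal F_\varepsilon}K>J(\sigma)$ for small $\varepsilon$. Sanov's theorem \cite[Th.~6.2.10]{DZ} gives
\[
\limsup n^{-1}\ln P_0(F_n\in\mathcal F_\varepsilon)\le-\inf_{\mathcal F_\varepsilon}K ,
\]
so the rest is negligible.

Now let $\sigma=0$. Lemma \ref{local} applies to both $s$ and $-s$, and $A(-s)\sim A(s)$. If $\kappa=0$, then $J(-s)=J(s)$. If $\kappa>0$, then $J(-s)-J(s)\sim\frac23\kappa s^3$ by \eqref{Jexp}. Since $\sup_{x\ge0}|e^{-\theta x}-e^{-x}|\to0$ as $\theta\to1$, in both cases
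\[
1+e^{-n(J(-s)-J(s))}\sim1+e^{-2\kappa ns^3/3}.
\]
Hence the probability of $\mathcal E_n(s)\cup\mathcal E_n(-s)$ is given by the right side of \eqref{tail}. With $r_n=s\sqrt N$, it equals $\exp\{-(\lambda_0+o(1))r_n^2/2\}$.

To bound the rest, take $Z_n$ from the construction with parameter $0$, and condition only on $W_n(1)=0$. The ordered sample then has its null law, and the density of $W_n(1)$ at $0$ tends to $(2\pi)^{-1/2}$. By \eqref{UV} and \eqref{interp}, $T_n\ge s^2$ implies $\|Z_n\|\ge r_n-C$. Suppose that, in addition, $\|Z_n\|\le(1+\delta/4)r_n$ and $Z_n/\|Z_n\|$ is within $\delta/4$ of $\pm f_0$. Since $f_{\pm s}\to f_0$, the event $\mathcal E_n(\pm s)$ then occurs for large $n$. So the rest is covered by the two events
\[
\{\|Z_n\|\ge(1+\delta/4)r_n\},\qquad\{\|Z_n\|\ge r_n-C,\ Z_n/\|Z_n\|\in\mathcal C\},
\]
where $\mathcal C$ consists of the unit vectors at distance at least $\delta/4$ from both $f_0$ and $-f_0$.

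The largest eigenvalue of $R_0$ is $1/\lambda_0$. It is simple, with eigenfunction $f_0$. Since $r_n=o(\sqrt N)$, Lemma \ref{cond}(c) applies to the first event with any $\Lambda<\lambda_0$, and to the second with some $\Lambda>\lambda_0$. Both probabilities are therefore at most $Ce^{-(\lambda_0+c)r_n^2/2}$ for some $c>0$, which is negligible.

(ii) By \eqref{UV} and \eqref{range}, $T_n\to b\in(0,s_*^2)$ almost surely. Apply (i) with $s_n=\sqrt{T_n}$, and recall that $J'(s)=\lambda_ss$.

(iii) By (ii), optimality means that $K(G)=J(\sqrt{b(G)})$. Theorem \ref{extremal} lists all such $G$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Local slopes}

Theorem \ref{main} and \eqref{Jexp} give, uniformly over alternatives as $b(G)\to0$,
\begin{equation}\label{slopeexp}
c_T(G)=\lambda_0b(G)-\tfrac23\kappa\,b(G)^{3/2}+O(b(G)^2).
\end{equation}
The existence of an expansion in powers of $\sqrt b$ near zero goes back to \cite{NP}. Here the second term is identified, and it is strictly negative unless $2k=m+1$.

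Let the alternative have density $1+\theta h+o(\theta)$ in $L^1$, and put $\Psi(x)=\int_0^xh$. Its quantile function is $u-\theta\Psi(u)+o(\theta)$, uniformly in $u$. So $b=\theta^2\|\Psi\|^2+o(\theta^2)$. On the other hand, $b$ is the expectation of a bounded symmetric kernel of degree $m+1$. Let $\phi^*$ be the second projection of this kernel under $P_0$. Comparing the terms of order $\theta^2$, we get
\[
\|\Psi\|^2=\binom{m+1}2\iint\phi^*(x,x')h(x)h(x')\,dx\,dx' .
\]
Maximize over $\|h\|_2=1$, $\int h=0$. This shows that the largest eigenvalue $\nu_1$ of the operator with kernel $\phi^*$ satisfies $\binom{m+1}2\nu_1=1/\lambda_0$. Hence \eqref{slopeexp} yields
\[
c_T=\frac{\theta^2}{\nu_1}\iint\phi^*(x,x')h(x)h(x')\,dx\,dx'+o(\theta^2).
\]
For $k=1$ this is the formula of \cite[Th.~3.1]{Mil}.

\subsection{Comparison with the Neyman--Pearson test}

Bahadur optimality says that the logarithms of the attained levels of $T_n$ and of the most powerful test differ by $o(n)$. At the optimal alternatives much more is true.

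\begin{corollary}
Let $0<s<s_*$, and let $L_n^{NP}$ be the attained level of the Neyman--Pearson test of uniformity against $G_s$. Then $\ln L_n-\ln L_n^{NP}$ is bounded in probability under $G_s$.
\end{corollary}

\begin{proof}
Write $X_i=Q(U_i)$, and let $\mathbb U_n$ be the empirical d.f.\ of the uniform variables $U_i$. The log-likelihood ratio is $\ell_n=\sum\ln p(U_i)$. By \eqref{ids} and integration by parts,
\[
\ell_n-nJ(s)=-n\lambda\int wyq\,(\mathbb U_n-u).
\]
Fubini's theorem turns \eqref{b} into
\[
b(G)=\int wu^2+2\int_0^1\int_{G(x)}^1(x-u)w(u)\,du\,dx .
\]
So the derivative of $b$ at $G_s$ in the direction $F_n-G_s$ is $-2\int wyq(\mathbb U_n-u)$, and the remainder is $O(\|F_n-G_s\|_\infty^2)=O_P(1/n)$. By \eqref{UV},
\[
\tfrac\lambda2\,n(T_n-s^2)=\ell_n-nJ(s)+O_P(1).
\]
The function $t\mapsto J(\sqrt t)$ has derivative $\lambda/2$ at $t=s^2$, and $T_n-s^2=O_P(n^{-1/2})$. Theorem \ref{main}(ii) now gives $-\ln L_n=\ell_n+\frac12\ln n+O_P(1)$.

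For the Neyman--Pearson test, $P_0(\ell_n\ge t)=E_{G_s}e^{-\ell_n}\mathbf 1\{\ell_n\ge t\}$. Apply the Berry--Esseen theorem to consecutive intervals of a large fixed length, starting at $t$. For each $C$, it shows that this expectation lies between two positive multiples of $n^{-1/2}e^{-t}$, uniformly in $|t-nJ(s)|\le C\sqrt n$. Hence also $-\ln L_n^{NP}=\ell_n+\frac12\ln n+O_P(1)$.
\end{proof}

\subsection{Accuracy of the limiting distribution}

Let $x\to\infty$ with $x=o(\sqrt n)$. From \eqref{tail} and \eqref{Jexp},
\begin{equation}\label{cosh}
P_0(nT_n\ge x)\sim A(0)\sqrt{\frac2{\pi x}}\,e^{-\lambda_0x/2}\cosh\frac{\kappa x^{3/2}}{3\sqrt n}.
\end{equation}
Taking $x$ to grow sufficiently slowly, we see that the factor before the hyperbolic cosine is equivalent to the tail of the limiting law of $nT_n$. In the symmetric case, that law therefore has vanishing relative error for all such $x$. In every other case, including the tests of \cite{Mil} with $m\ge2$, the relative error vanishes in this range exactly when $x=o(n^{1/3})$. For larger $x$ in the range, the limiting law underestimates the attained level.

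As a check of the constant, take $k=m=1$. Then $\lambda_0=\pi^2$, $f_0=\sqrt2\sin\pi u$, $\beta(0)=1/6$ and $\Delta(0)=1/(2\pi^2)$. The right side of \eqref{cosh} becomes $2\pi^{-3/2}x^{-1/2}e^{-\pi^2(x+1/6)/2}$. This is the classical tail of the Cram\'er--von Mises limiting law, centred at its mean $1/6$.

\end{document}
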